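\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{wasysym}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\newcommand{\pf}{\noindent{\sc Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\md}{\mbox{\varhexagon}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\Ax}{\mathbf{Ax}(\mathbb{A})}
\newcommand{\N}{\mathbb{N}}

\title{Finitely-Valued Coalgebraic Modal Logic: One-step Growth and Finite Axiomatizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we count the one-step behaviours on $n$ states that a coalgebraic modal logic can tell apart, and we ask what this number $g(n)$ reveals about the logic. Our logics have finitely many modalities. Their truth values lie in a finite {\L}ukasiewicz chain, or in a finite FL$_{ew}$-algebra with either valuation operations or canonical constants and Baaz Delta. We prove a dichotomy. Either $g(n)$ has order $n^j\ell^n$ for integers $j$ and $\ell$, and the logic is that of a class of transition systems weighted in a finite commutative monoid, or $g(n)\geq n^{(1/2-o(1))n}$. The exponent $1/2$ is optimal. We then show that $g(n)=o(3^n)$ guarantees a one-step sound and complete derivation system with finitely many modal rules, whereas a logic with $g(n)\leq 3^n-2^n$ may have none. In addition, the finite commutative monoids all of whose logics have such a system are exactly the unions of groups. In particular, there is one for every finite set of predicate liftings on crisp or finitely-valued Kripke frames.
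\end{abstract}

\section{Introduction}
Coalgebraic modal logic describes a type of transition system by a set functor $T$ and its modalities by a set $\Lambda$ of predicate liftings~\cite{pattinson}. Its basic method is to reduce questions about models to questions about a single transition. In the two-valued case, one-step completeness of a derivation system implies completeness, and the set of all one-step sound rules is one-step complete~\cite{pattinson,schroder}. That set is infinite, however. Whether finitely many rules suffice is usually settled separately for each functor and each choice of modalities.

Many-valued predicate liftings were studied by B{\'\i}lkov{\'a} and Dost{\'a}l~\cite{bilkova}. For three families of finite truth-value algebras, Lin and Liau~\cite{linliau} proved that one-step completeness again implies completeness, and they established a filtration lemma. They left open the problem of finding one-step sound and complete systems. Kurz, Poiger and Teheux~\cite{kpt} later showed that a categorical form of one-step completeness is preserved when a classical logic is lifted to a semi-primal algebra, and they lifted axiomatizations for certain functors. Hansen and Poiger~\cite{hansen} applied one-step completeness to many-valued dynamic logics. For the operator $\Box$ on many-valued Kripke frames, axiomatizations go back to~\cite{fitting,bou}.

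The filtration lemma bounds the number of states that a countermodel needs. It says nothing about the number of ways in which each of these states can behave. Let $g(n)$ be the number of elements of $T\{1,\ldots,n\}$, counted up to indistinguishability by $\Lambda$. With $k$ truth values and the usual modalities, $g(n)$ is $2^n$ for crisp Kripke frames, $k^n$ for many-valued Kripke frames, and $k^{k^n}$ for neighborhood frames. One may then ask which rates of growth are possible, and whether a logic with few behaviours needs only few rules. For finite $\Lambda$ and the algebras of~\cite{linliau}, we obtain the following answers.
\begin{enumerate}
\item Either $g(n)=\Theta(n^j\ell^n)$ for integers $j\geq0$ and $\ell\geq1$, or $g(n)\geq n^{(1/2-o(1))n}$. In the first case, $T$ can be replaced by a functor of transition systems weighted in a finite commutative monoid (Theorem~\ref{thm:growth}). All pairs $(j,\ell)$ occur, and so does the exponent $1/2$.
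\item All logics weighted in a given finite commutative monoid have one-step sound and complete systems with finitely many modal rules if and only if the monoid is a union of groups (Theorem~\ref{thm:monoid}).
\item If $g(n)=o(3^n)$, then the logic has such a system and is decidable. Both conclusions can fail when $g(n)\leq3^n$ (Theorem~\ref{thm:three}).
\end{enumerate}
No monotonicity or preservation property is assumed. To our knowledge, these results are new even for two truth values.

The proofs treat one-step behaviours as a class of finite functions closed under identification of arguments, now called a minion. Pippenger~\cite{pippenger} described such classes by relational constraints and found an infinite antichain of symmetric functions. Our rules are a modal form of his constraints, and our counterexample is modelled on his antichain. For Boolean functions, Couceiro and Pouzet~\cite{couceiro} showed that finite definability amounts to having finitely many minimal obstructions, and they established it for functions with a bounded number of essential arguments. Aichinger and Mayr~\cite{aichinger} proved a descending chain condition for minions closed under an edge operation, a hypothesis that is not available here. The cardinality sequences of arbitrary functors on finite sets were characterized by Dougherty~\cite{dougherty} (see also~\cite{juhrich}). Those sequences do not obey our dichotomy, as Example~\ref{eg:infinite} shows. Gaps in the growth of clones, such as the one between polynomial and exponential growth, are studied in~\cite{hobby,berman}.

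The shape of Theorem~\ref{thm:growth} and the use of twin classes come from the theory of speeds of hereditary properties of graphs~\cite{scheinerman,bbw} and of relational structures~\cite{laskowski}. That theory deletes points from structures with relations of bounded arity. Here we can only merge points, and a single input of a function involves all points at once. The main new ingredient is Lemma~\ref{lem:width}, which limits the symmetry that a well-chosen merge can create.

Section~\ref{sec2} recalls the logics and the two results of~\cite{linliau} that we use. Section~\ref{sec3} introduces one-step types and weights. We prove the dichotomy in Section~\ref{sec4} and the results on axiomatizability in Section~\ref{sec5}. Section~\ref{sec6} discusses remaining questions, and an appendix contains examples.

\section{Preliminaries on Many-Valued Coalgebraic Modal Logic}\label{sec2}
An FL$_{ew}$-algebra $\langle A,\lor,\land,\to,\odot,0,1\rangle$ is a bounded lattice with a commutative monoid operation $\odot$, whose unit is the top element $1$ and whose residuum is $\to$. For $c\in A$, let $\tau_c(x)$ be $1$ if $x=c$ and $0$ otherwise. Let $\upsilon_c(x)$ be $1$ if $x\geq c$ and $0$ otherwise. Throughout the paper, $\mathbb{A}$ is a finite algebra with $k\geq2$ elements, of one of the following kinds:
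\begin{itemize}
\item the {\L}ukasiewicz chain {\L}$_k$;
\item an FL$_{ew}$-algebra with $\Delta=\tau_1$ and a constant for each element;
\item an FL$_{ew}$-algebra with all the operations $\tau_c$ and $\upsilon_c$.
\end{itemize}
In each case, every $\tau_c$ is a term operation~\cite{linliau}. Subalgebras are taken with respect to all operations of $\mathbb{A}$. We fix an axiomatization $\Ax$ that is sound and complete for the propositional consequence relation of $\mathbb{A}$ with designated value $1$.

An $n$-ary {\em predicate lifting} for a set functor $T$ is a natural transformation $\lambda:Hom(-,A^n)\Rightarrow Hom(T(-),A)$. We write $\ar(\lambda)=n$.

\begin{defn}
A {\em logic} is a pair $(T,\Lambda)$, where $T$ is a set functor with $TX\neq\emptyset$ for $X\neq\emptyset$, and $\Lambda$ is a {\em finite} set of predicate liftings for $T$.
\end{defn}

Formulas are built from propositional symbols by the operations of $\mathbb{A}$ and modalities $\md_\lambda$ for $\lambda\in\Lambda$. A {\em $T$-model} $\langle S,\sigma,V\rangle$ consists of a nonempty set $S$, a map $\sigma:S\to TS$, and a predicate $V(q):S\to A$ for each symbol $q$. Connectives are evaluated pointwise, and
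\[\norm{\md_\lambda(\varphi_1,\ldots,\varphi_n)}(s)=\lambda_S(\norm{\varphi_1},\ldots,\norm{\varphi_n})(\sigma(s)).\]
A formula is {\em valid in a model} if it has value $1$ at all states. It is {\em valid} if it is valid in all $T$-models.

A {\em rank-0} formula contains no modality. A {\em rank-1} formula is a propositional combination of formulas $\md_\lambda(\psi_1,\ldots,\psi_n)$ with all $\psi_i$ of rank 0. A {\em marking} $m$ on a set $S$ gives a truth value to each symbol at each element of $S$. It interprets rank-0 formulas as maps $\norm{\psi}^0_m:S\to A$. It interprets rank-1 formulas as maps $\norm{\alpha}^1_m:TS\to A$, starting from
\[\norm{\md_\lambda(\psi_1,\ldots,\psi_n)}^1_m=\lambda_S(\norm{\psi_1}^0_m,\ldots,\norm{\psi_n}^0_m).\]
Let $TPF(m)$ be the set of rank-0 formulas that are constantly $1$ under $m$.

\begin{defn}
A {\em derivation system} $\mathbf{L}$ consists of $\Ax$, the congruence rules for the modalities, and a set of additional rules. All rules are read as schemata, and axioms are rules without premises.
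\begin{enumerate}
\item $\mathbf{L}$ is {\em finite} if it has finitely many additional rules, each with finitely many premises.
\item $\mathbf{L}$ is {\em one-step sound} if each additional rule $\Gamma/\alpha$ has rank-0 premises and a rank-1 conclusion, and $\norm{\alpha}^1_m$ is constantly $1$ whenever $\Gamma\subseteq TPF(m)$.
\item $\mathbf{L}$ is {\em one-step complete} if $TPF(m)\vdash_{\mathbf{L}}\alpha$ for every marking $m$ and every rank-1 formula $\alpha$ such that $\norm{\alpha}^1_m$ is constantly $1$.
\end{enumerate}
\end{defn}
Thus finiteness is always understood relative to $\Ax$. We use two results of Lin and Liau.

\begin{prop}\label{prop:ll}{\rm(\cite{linliau})}
\begin{enumerate}
\item A one-step sound and complete system derives exactly the valid formulas.
\item Let $\Phi$ be a finite set of formulas that is closed under subformulas and contains the constants. For every $T$-model, there is a surjection from its states onto those of a $T$-model with at most $k^{|\Phi|}$ states that preserves the values of all formulas in $\Phi$.
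\end{enumerate}
\end{prop}

\section{One-step Types and Weights}\label{sec3}
\subsection{Minions}
Let $D$ and $B$ be nonempty finite sets with $d=|D|\geq2$, and write $[n]=\{1,\ldots,n\}$. We consider functions $f:D^X\to B$, where $X$ is a nonempty finite set of {\em coordinates}. Elements of $D^X$ are called {\em inputs}. For a map $\pi:X\to Y$ of finite sets, the {\em minor} $f^\pi:D^Y\to B$ is defined by $f^\pi(y)=f(y\circ\pi)$.

\begin{defn}
A {\em minion} $M$ assigns to each nonempty finite set $X$ a nonempty set $M(X)$ of functions $D^X\to B$, so that all minors of members of $M$ are members of $M$. Its {\em growth function} is $g(n)=|M([n])|$.
\end{defn}

Given a logic $(T,\Lambda)$, let $r\geq1$ bound the arities in $\Lambda$, and put $D=A^r$ and $B=A^\Lambda$. An input $x\in D^X$ is then a tuple $(x_1,\ldots,x_r)$ of predicates on $X$.

\begin{defn}
The {\em one-step type} of $\delta\in TX$ is the function $\tp(\delta):D^X\to B$ given by
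\[\tp(\delta)(x)=\bigl(\lambda_X(x_1,\ldots,x_{\ar(\lambda)})(\delta)\bigr)_{\lambda\in\Lambda}.\]
The {\em minion of the logic} is $M(X)=\{\tp(\delta)\mid\delta\in TX\}$. The {\em growth function of the logic} is that of $M$.
\end{defn}
This is a minion because naturality gives $\tp(T\pi(\delta))=\tp(\delta)^\pi$. In a finite model, the values of formulas depend only on the valuation and the types $\tp(\sigma(s))$. Hence, by Proposition~\ref{prop:ll}(2), two logics with the same modal symbols and the same minion have the same valid formulas.

\subsection{Weighted transition systems}
Let $(W,+,0)$ be a finite commutative monoid. The functor $W^{(-)}$ sends a set $X$ to the set of finitely supported maps $\mu:X\to W$. It sends $\pi:X\to Y$ to the map $\pi_*$ given by
\[(\pi_*\mu)(v)=\sum_{\pi(u)=v}\mu(u).\]
Its coalgebras are the $W$-weighted transition systems of~\cite{gumm}.

\begin{defn}
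A minion $M$ is {\em $W$-weighted} if there is a map $F:W^D\to B$ such that every $f\in M(X)$ has the form $f(x)=F(x_*\mu)$ for some $\mu\in W^X$. A logic is $W$-weighted if its minion is.
\end{defn}
If $f$ has weights $\mu$, then $f^\pi$ has weights $\pi_*\mu$. The next proposition justifies the terminology.

\begin{prop}\label{prop:weighted}
If $T$ agrees on finite sets with a subfunctor of $W^{(-)}$, then every logic $(T,\Lambda)$ is $W$-weighted. Conversely, a $W$-weighted logic has the same minion, and hence the same valid formulas, as a logic whose functor is a subfunctor of $W^{(-)}$.
\end{prop}
\pf For the first claim, put $F(\nu)=\tp(\nu)(\mathrm{id}_D)$ for $\nu\in TD$, and define $F$ arbitrarily elsewhere. Then $\tp(\mu)(x)=\tp(\mu)^x(\mathrm{id}_D)=F(x_*\mu)$.

For the converse, let $T'X$ consist of all $\pi_*\mu$ such that $Y$ is finite and nonempty, $\pi:Y\to X$, $\mu\in W^Y$, and the function $y\mapsto F(y_*\mu)$ lies in $M(Y)$. This is a subfunctor of $W^{(-)}$. Let $\lambda'_X(x_1,\ldots,x_{\ar(\lambda)})(\nu)$ be the $\lambda$-component of $F(x_*\nu)$, where the remaining predicates of $x$ are constantly $0$. These are predicate liftings for $T'$. For finite $X$, the functions $x\mapsto F(x_*\nu)$ with $\nu\in T'X$ are exactly the members of $M(X)$. Their $\lambda$-components do not depend on the added predicates, so they are the types of the new logic.
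\epf

We call $W$ {\em regular} if each $\omega\in W$ equals $i\omega$ for some $i\geq2$, that is, if $W$ is a union of groups. Since $W$ is finite, there is then a single $p\geq1$ with $(p+1)\omega=\omega$ for all $\omega$. Finite semilattices with zero and finite abelian groups are regular, and regularity is preserved by finite products.

For $s\geq0$ and $p\geq1$, write $i\equiv_{s,p}i'$ if either $i=i'$, or $i,i'\geq s$ and $p$ divides $i-i'$. This is a congruence of $(\N,+)$, and we denote its finite quotient by $\N_{s,p}$. The monoid $\N_{1,p}$ is regular, while $\N_{2,1}$ is not.

\section{The Growth Dichotomy}\label{sec4}
The lemmas and propositions of this section hold for arbitrary minions.

\subsection{Twins}
Let $f:D^X\to B$. Two coordinates $u,v$ are {\em twins}, written $u\sim_fv$, if exchanging the entries at $u$ and $v$ never changes the value of $f$. An input on which the exchange does change the value is a {\em witness} for $u,v$. The identity $(u\,v')=(u\,v)(v\,v')(u\,v)$ shows that $\sim_f$ is an equivalence relation. The function $f$ is invariant under all permutations within its twin classes.

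\begin{defn}
The {\em width} $w(f)$ is the number of twin classes of $f$. A class is {\em large} if it has at least $d+2$ elements. The {\em excess} of $f$ is
\[\ex(f)=\sum_{C}\max(0,|C|-d-1),\]
where $C$ ranges over the twin classes.
\end{defn}
For distinct $a,b\in X$, let $f_{ab}$ be the minor that merges $a$ and $b$ into one new coordinate and leaves the others alone. We may view it as the restriction of $f$ to the inputs with $x(a)=x(b)$.

\begin{lem}\label{lem:merge}(Merging Lemma)
\begin{enumerate}
\item If $u\sim_fv$, and $u$ and $v$ are the only preimages of $\pi(u)$ and $\pi(v)$ respectively, then $\pi(u)$ and $\pi(v)$ are twins in $f^\pi$.
\item Let $K\subseteq X$ have $d+1$ elements, and let $u,v\notin K$. Then $u\sim_fv$ iff $u\sim_{f_{ab}}v$ for all distinct $a,b\in K$.
\item If $a\neq b$ lie in the same large class of $f$, then $\sim_f$ and $\sim_{f_{ab}}$ agree on $X\setminus\{a,b\}$. Moreover, $w(f_{ab})\geq w(f)$ and $\ex(f_{ab})\leq\ex(f)$.
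\end{enumerate}
\end{lem}
\pf Part 1 is immediate, and it gives one direction of part 2. For the other direction, a witness for $u,v$ takes equal values at two points $a,b\in K$, so it is also a witness in $f_{ab}$.

For part 3, let $C$ be the large class, and let $x$ be a witness for $u,v\notin\{a,b\}$. At most one of $u,v$ lies in $C$. So $C\setminus\{u,v\}$ has at least $d+1$ elements, and $x$ takes equal values at two of them. Permuting the entries within $C\setminus\{u,v\}$ turns witnesses into witnesses. We can therefore arrange that $x(a)=x(b)$, which proves that the two relations agree. Every class of $f$ meets $X\setminus\{a,b\}$, so the width does not decrease. Finally, removing $a$ and $b$ lowers the excess by at least one, and adding the new coordinate raises it by at most one.
\epf

When $f$ has no large class, a merge can create many new twins. The following lemma says that some merge keeps this effect under control.

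\begin{lem}\label{lem:width}(Width Lemma)
There is a constant $c$, depending only on $d$, such that every $f$ with at least two coordinates has a minor $f_{ab}$ with $\ex(f_{ab})=0$ or $w(f_{ab})\geq w(f)-c$.
\end{lem}
\pf Choose $a,b$ so that $h=f_{ab}$ has the greatest possible width, and suppose that $h$ has a large class. Choose a set $K$ of $d+1$ elements of this class, avoiding the new coordinate of $h$. Put $Y=X\setminus(K\cup\{a,b\})$, and let $E$ be the restriction of $\sim_h$ to $Y$. Only the class containing $K$ and the class of the new coordinate can be disjoint from $Y$. Hence $E$ has at least $w(h)-2$ classes.

For distinct $u,v\in K$, let $E_{uv}$ be the restriction of $\sim_{f_{uv}}$ to $Y$. If two elements of $Y$ are twins in $f_{uv}$, then they are twins in $(f_{uv})_{ab}=h_{uv}$ by Lemma~\ref{lem:merge}(1). They are then twins in $h$ by Lemma~\ref{lem:merge}(3). Thus $E_{uv}$ refines $E$. On the other hand, $E_{uv}$ has at most $w(f_{uv})\leq w(h)$ classes. So it splits at most two classes of $E$, each into at most three pieces.

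Let $\kappa=\binom{d+1}{2}$. By Lemma~\ref{lem:merge}(2), the restriction of $\sim_f$ to $Y$ is the intersection of the $\kappa$ relations $E_{uv}$. It therefore splits at most $2\kappa$ classes of $E$, each into at most $3^\kappa$ pieces. Since $|X\setminus Y|=d+3$, we obtain $w(f)\leq w(h)+2\kappa3^\kappa+d+3$.
\epf

\subsection{Unbounded width}
\begin{prop}\label{prop:unbounded}
If the members of a minion $M$ have unbounded width, then $g(n)\geq\lceil n/2\rceil!\,/\,t^n$ for all $n\geq1$, where $t$ depends only on $d$.
\end{prop}
\pf We first find a member of $M([n])$ whose twin classes have bounded size. Put $c'=(c+1)(d+1)+1$. We claim that if $f$ has at least two coordinates and $\ex(f)\leq c'$, then $\ex(f_{ab})\leq c'$ for some $a,b$.

If $\ex(f)>0$, this follows from Lemma~\ref{lem:merge}(3). If $\ex(f)=0$, take $a,b$ from the Width Lemma. We only need to consider the case $w(f_{ab})\geq w(f)-c$. On $X\setminus\{a,b\}$, the relation $\sim_{f_{ab}}$ is coarser than $\sim_f$ and has at least $w(f)-c-1$ classes. So it arises from $\sim_f$ by uniting two classes at most $c+1$ times. Each union raises the excess by at most $d+1$, and the new coordinate raises it by at most one. This proves the claim.

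Now start with a member of $M$ of width at least $n$, and merge within large classes until none is left. The width does not decrease, so the result has at least $n$ coordinates and excess $0$. Repeated use of the claim gives $f\in M([n])$ with $\ex(f)\leq c'$. All twin classes of $f$ have at most $t=d+1+c'$ elements.

Let $G$ be the group of permutations of $[n]$ that leave $f$ invariant. Permuting the coordinates of $f$ yields $n!/|G|$ distinct members of $M([n])$, so it remains to bound $|G|$. Join two coordinates if some 3-cycle in $G$ moves both, and let $O$ be a connected component. A family of 3-cycles with connected supports generates the alternating group on the union of the supports. So $G$ contains all even permutations of $O$. If $|O|>d$, then each input $x$ is fixed by some transposition $\theta$ within $O$. For distinct $u,v\in O$, we then have
\[f(x\circ(u\,v))=f(x\circ\theta\circ(u\,v))=f(x),\]
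so $O$ lies in one twin class. In all cases, $|O|\leq t$.

Colour $[n]$ with $t$ colours, injectively on each component, and let $G_0\leq G$ be the stabilizer of the colouring. Then $|G:G_0|\leq t^n$, and $G_0$ contains no 3-cycle. We finish with Bochert's classical argument (see~\cite{dixon}). Let $Z$ be a set of maximum size that does not contain the support of any nonidentity element of $G_0$. Suppose that $|Z|<n/2$. Then some nonidentity element of $G_0$ has its support outside $Z$. Let $u$ be a point that it moves. Some nonidentity element of $G_0$ has its support in $Z\cup\{u\}$, and it must also move $u$. The two supports meet exactly in $u$, so the commutator of the two elements is a 3-cycle, a contradiction.

Hence $|Z|\geq n/2$. The permutations of $Z$ lie in distinct cosets of $G_0$. Therefore $n!/|G_0|\geq\lceil n/2\rceil!$, and the bound follows.
\epf

\subsection{Bounded width}
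For $C\subseteq X$ and $x\in D^X$, let $\#_Cx\in\N^D$ record how often $x$ takes each value on $C$.

\begin{defn}
A set $C\subseteq X$ is {\em $(s,p)$-periodic} for $f$ if $f(x)=f(y)$ whenever $x$ and $y$ agree outside $C$ and $\#_Cx\equiv_{s,p}\#_Cy$ componentwise.
\end{defn}
The property persists when $s$ is increased or $p$ is replaced by a multiple. A set of at most $s$ pairwise twins is always $(s,p)$-periodic. In particular, a singleton is $(1,p)$-periodic.

\begin{lem}\label{lem:period}(Periodicity Lemma)
Let $C$ be a twin class of $f$. Let $U_1,\ldots,U_m$ be disjoint, possibly empty, subsets of $C$ with $|C|\geq(d+1)\sum_i|U_i|$. Let $h$ be the minor of $f$ that replaces each $U_i$ by one new coordinate $u_i$. If $u_i\sim_hu_j$, where $|U_i|=s$ and $|U_j|=s+p$ with $p\geq1$, then $C$ is $(s,p)$-periodic for $f$.
\end{lem}
\pf Put $n_0=\sum_i|U_i|$. Suppose first that $x$ is constantly $\beta$ on $U_j$ and constantly $\gamma$ on $U_i$. Let $x'$ instead be $\gamma$ on $U_j$ and $\beta$ on $U_i$, and agree with $x$ elsewhere. The set $C\setminus(U_i\cup U_j)$ has at least $dn_0$ elements, so $x$ takes some value at least $n_0$ times on it. By permuting this set in both $x$ and $x'$, we may assume that they are constant on each of the other chosen subsets. They are then inputs of $h$ that differ by the exchange of $u_i$ and $u_j$. So $f(x)=f(x')$.

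Now let $x$ and $y$ agree outside $C$, and suppose that $\xi=\#_Cx$ and $\eta=\#_Cy$ are congruent. If $\xi=\eta$, then $f(x)=f(y)$ because $C$ is a twin class. Otherwise there are $\beta,\gamma\in D$ with $\xi_\beta>\eta_\beta$ and $\xi_\gamma<\eta_\gamma$. Congruence gives
\[\xi_\beta-p\geq\eta_\beta\geq s\qquad\mbox{and}\qquad\eta_\gamma-p\geq\xi_\gamma\geq s.\]
We can thus permute $x$ within $C$ so that it is $\beta$ on $U_j$ and $\gamma$ on $U_i$. The exchange above preserves the value of $f$, lowers $\xi_\beta$ by $p$, and raises $\xi_\gamma$ by $p$. The new vector is still congruent to $\eta$. Induction on $\sum_\beta|\xi_\beta-\eta_\beta|$ completes the proof.
\epf

\begin{lem}\label{lem:table}(Representation Lemma)
Fix $s,p,w$, and let $\Xi$ be the finite set of maps $(\N_{s,p}^D)^w\to B$, called {\em tables}.
\begin{enumerate}
\item If the coordinates of $f$ are partitioned into $(s,p)$-periodic sets $C_1,\ldots,C_w$, some possibly empty, then $f(x)=\theta(\#_{C_1}x,\ldots,\#_{C_w}x)$ for some $\theta\in\Xi$. Here the counts are read in $\N_{s,p}$.
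\item If every member of a minion has such a partition, then the minion is weighted in $\N_{s,p}^w\times(\mathcal{P}\Xi,\cup)$. This monoid is regular if $s=1$.
\end{enumerate}
\end{lem}
\pf If two inputs have congruent counts on every $C_i$, we can pass from one to the other by changing one $C_i$ at a time. This proves part 1. For part 2, give each $u\in C_i$ the weight $(\varepsilon_i,\{\theta\})$, where $\varepsilon_i$ is the $i$th unit vector. The first components of $x_*\mu$ list the counts, and the union of its second components is $\{\theta\}$. Let $F$ apply this table to these counts, and define $F$ arbitrarily when the union is not a singleton.
\epf

\begin{prop}\label{prop:bounded}
Suppose that the members of a minion $M$ have width at most $w$. Then $M$ is weighted in a finite commutative monoid, and $g(n)=\Theta(n^j\ell^n)$ for integers $j\geq0$ and $\ell\geq1$. Here $\ell$ is the greatest number such that, for every $N$, some member of $M$ has $\ell$ twin classes of size at least $N$.
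\end{prop}
\pf Put $L=(d+1)\binom{w+2}{2}$. In a twin class of $f\in M$ with at least $L$ elements, choose disjoint subsets of sizes $1,\ldots,w+1$. The corresponding minor lies in $M$, so two of its $w+1$ new coordinates are twins. By the Periodicity Lemma, the class is $(s,p)$-periodic for some $s,p\leq w$. It follows that every twin class, whatever its size, is $(L,w!)$-periodic. By the Representation Lemma, $M$ is weighted in a finite commutative monoid, and at most $|\Xi|$ members of $M([n])$ have any given partition into twin classes.

The number $\ell$ exists and is at least $1$, since we can add any number of coordinates on which a function does not depend. Choose $N_0$ such that no member has $\ell+1$ classes of size at least $N_0$. Let $j$ be greatest such that, for every $N$, some member has $\ell$ classes of size at least $N$ and at least $j$ coordinates outside them. It exists because any such number is at most $wN_0$.

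For the upper bound, choose $N\geq N_0$ such that $\ell$ classes of size at least $N$ always cover all but at most $j$ coordinates. A member of $M([n])$ either has $\ell$ such classes, or has at most $\ell-1$ such classes and at most $wN$ other coordinates. There are $O(n^j\ell^n)$ partitions of the first kind. There are $O(n^{wN}(\ell-1)^n)$ of the second kind, and none for large $n$ if $\ell=1$. Hence $g(n)=O(n^j\ell^n)$.

For the lower bound, put $e=d^{(\ell+j)^2}$ and $n'=n-e$, with $n$ large. Take $f\in M(X)$ with classes $C_1,\ldots,C_\ell$ of size at least $n$ and with further coordinates $z_1,\ldots,z_j$. Choose $a_i\in C_i$, and choose one witness for each pair of non-twins among $a_1,\ldots,a_\ell,z_1,\ldots,z_j$.

Consider a partition of $[n']$ into a set $Z$ of size $j$ and blocks $P_1,\ldots,P_\ell$, each of size greater than $j$. Define $\pi:X\to[n]$ as follows. Map $\{z_1,\ldots,z_j\}$ bijectively onto $Z$, and map a subset of $C_i$ containing $a_i$ bijectively onto $P_i$. Map the remaining coordinates into $[n]\setminus[n']$, so that two of them have the same image only if each chosen witness takes the same value at both. This is possible because there are at most $(\ell+j)^2$ witnesses.

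By Lemma~\ref{lem:merge}(1), each $P_i$ consists of twins in $f^\pi$. Every chosen witness factors through $\pi$, so $\pi(a_i)$ has no twin in $Z$ or in another block. Thus the $P_i$ are exactly the classes with more than $j$ elements of the restriction of $\sim_{f^\pi}$ to $[n']$. Distinct sets $\{P_1,\ldots,P_\ell\}$ therefore give distinct members of $M([n])$. Their number is
\[(1-o(1))\binom{n'}{j}\frac{\ell^{\,n'-j}}{\ell!}=\Omega(n^j\ell^n).\]
\epf

We can now state the first main result.

\begin{thm}\label{thm:growth}(Growth Dichotomy)
For every logic $(T,\Lambda)$, exactly one of the following holds.
\begin{enumerate}
\item $g(n)=\Theta(n^j\ell^n)$ for integers $j\geq0$ and $\ell\geq1$. Moreover, for some finite commutative monoid $W$, the logic has the same one-step types and valid formulas as a logic whose functor is a subfunctor of $W^{(-)}$.
\item There is a constant $t$ such that $g(n)\geq\lceil n/2\rceil!\,/\,t^n$ for all $n\geq1$. In particular, $g(n)\geq n^{(1/2-o(1))n}$.
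\end{enumerate}
\end{thm}
\pf If the width is bounded on the minion of the logic, apply Propositions~\ref{prop:bounded} and~\ref{prop:weighted}. Otherwise apply Proposition~\ref{prop:unbounded}. The two growth estimates are incompatible.
\epf

Examples~\ref{eg:all} and~\ref{eg:matching} in the appendix show that every pair $(j,\ell)$ occurs and that the exponent $1/2$ cannot be raised.

\section{Finite Axiomatizability}\label{sec5}
\subsection{Regular weights}
We first show that slow growth forces regular weights. The three cases in the proof say that a twin class is ignored, or is read only through the parities of its values, or is read only through its set of values. The last two patterns are familiar from the study of essential arities~\cite{bk,willard}.

\begin{lem}\label{lem:regular}(Regularity Lemma)
A minion with $\liminf_ng(n)/3^n=0$ is weighted in a finite regular commutative monoid.
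\end{lem}
\pf By Propositions~\ref{prop:unbounded} and~\ref{prop:bounded}, the width is bounded by some $w$, and $\ell\leq2$. So there is $N$ such that no member has three twin classes of size at least $N$.

Let $C$ be a twin class of a member $f$, with $|C|\geq3(d+1)N$. Choose $N$ empty sets, $N$ singletons and $N$ pairs in $C$, all disjoint, and form the minor $h$ of the Periodicity Lemma. New coordinates that come from sets of equal size are twins in $h$, since their exchange is induced by a permutation of $C$. The three groups of $N$ new coordinates cannot lie in three different classes. Hence $C$ is $(0,1)$-periodic, $(0,2)$-periodic or $(1,1)$-periodic. In each case it is $(1,2)$-periodic.

Cut the smaller classes into singletons. This partitions the coordinates of $f$ into at most $3(d+1)Nw$ sets, all $(1,2)$-periodic, and the Representation Lemma applies.
\epf

\begin{defn}
A minion $M$ is {\em $N$-determined} if a function $f:D^X\to B$ belongs to $M$ whenever $f^\pi\in M([N])$ for all $\pi:X\to[N]$.
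\end{defn}

\begin{lem}\label{lem:obstruction}(Obstruction Lemma)
A minion $M$ weighted in a finite regular commutative monoid $W$ is $N$-determined for some $N$.
\end{lem}
\pf Fix $p\geq1$ with $(p+1)\omega=\omega$ for all $\omega\in W$. Call $f$ {\em critical} if it has at least two coordinates, $f\notin M$, and all $f_{ab}$ lie in $M$. We show that critical functions have a bounded number of coordinates.

Coordinates of equal weight are twins, so members of $M$ have width at most $|W|$. A member of excess $0$ therefore has at most $(d+1)|W|$ coordinates. By the Width Lemma, every critical function has width at most
\[w=\max(|W|+c,\ (d+1)|W|+1).\]

Put $L=\max((d+1)(p+4),\ (p+1)|W|+3)$. Let $C$ be a twin class of a critical function $f$ with $|C|\geq L$. Choose distinct $a,b\in C$, and choose weights for $f_{ab}\in M$. Some $p+2$ elements of $C\setminus\{a,b\}$ have the same weight $\omega$. Let $U_1$ consist of one of them, let $U_2$ consist of the other $p+1$, and let $U_3=\{a,b\}$. The minor of the Periodicity Lemma is a minor of $f_{ab}$ in which $u_1$ and $u_2$ have weights $\omega$ and $(p+1)\omega=\omega$. They are twins, so $C$ is $(1,p)$-periodic for $f$.

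After cutting the smaller classes into singletons, we can describe every critical function by $(1,p)$-periodic sets $C_1,\ldots,C_{wL}$ and a table, as in Lemma~\ref{lem:table}(1). Suppose that there is an infinite sequence of critical functions with strictly increasing numbers of coordinates. By passing to a subsequence, we may assume that they have the same table and that, for each $i$, the sizes of their $i$th sets agree in $\N_{1,p}$. By Dickson's lemma, the sequence contains a function $f$ and a later function $f'$ with $|C_i|\leq|C'_i|$ for all $i$.

Each difference $|C'_i|-|C_i|$ is a multiple of $p$, and it is zero when $C_i$ is empty. So there is a map $\pi$ that sends each $C'_i$ onto $C_i$ with all fibres of size congruent to $1$ modulo $p$. For every input $x$ of $f$, we have
\[\#_{C'_i}(x\circ\pi)\equiv_{1,p}\#_{C_i}x.\]
Since the tables agree, $f=(f')^\pi$. The map $\pi$ is not injective, so $f$ is a minor of some $f'_{ab}\in M$. This contradicts $f\notin M$.

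Let $N\geq1$ bound the number of coordinates of critical functions. Given $f\notin M$, take a minor $h\notin M$ of $f$ with as few coordinates as possible. Then $h$ is critical or has one coordinate, so there is an injection $\iota$ from its coordinates into $[N]$. As $\iota$ has a left inverse, $h$ is a minor of $h^\iota$. Hence $h^\iota$ is a minor of $f$ outside $M([N])$.
\epf

\subsection{Derivation systems}
To turn the Obstruction Lemma into rules, we must allow for the absence of truth constants. At a given state, a rank-0 formula can only take values in the subalgebra generated by the values of its symbols. So the syntax sees only restrictions of types. We handle this by treating the subalgebras as additional weights.

\begin{prop}\label{prop:finite}
A logic weighted in a finite regular commutative monoid $W$ has a finite one-step sound and complete derivation system, and its set of valid formulas is decidable.
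\end{prop}
\pf Let $M$ be the minion of the logic. Let $\mathrm{Sub}$ be the monoid of subalgebras of $\mathbb{A}$ under intersection, with neutral element $A$. For $f\in M(X)$ and $\mathbf{a}=(A_u)_{u\in X}\in\mathrm{Sub}^X$, define $f|\mathbf{a}:D^X\to B\cup\{*\}$, where $*$ is a new value, by
\[(f|\mathbf{a})(x)=\left\{\begin{array}{ll}f(x),&\mbox{if }x(u)\in A_u^r\mbox{ for all }u\in X;\\ {*},&\mbox{otherwise.}\end{array}\right.\]
We have $(f|\mathbf{a})^\pi=f^\pi|\pi_*\mathbf{a}$, so these functions form a minion $\widehat{M}$. The first case of the definition holds iff $\beta\in((x_*\mathbf{a})(\beta))^r$ for every $\beta\in D$. Hence $\widehat{M}$ is weighted in the regular monoid $W\times\mathrm{Sub}$. By the Obstruction Lemma, it is $N$-determined for some $N$.

For each $\mathbf{b}=(A_1,\ldots,A_N)\in\mathrm{Sub}^N$, put $\Pi=A_1\times\cdots\times A_N$ and take a symbol $q_z$ for each $z\in\Pi$. Let $R_{\mathbf{b}}$ be the rule
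\[\frac{\displaystyle\bigvee_{i\in[N]}\ \bigwedge_{z\in\Pi}\tau_{z(i)}(q_z)}
{\displaystyle\bigvee_{f\in M([N])}\ \bigwedge_{x\in\Pi^r}\ \bigwedge_{\lambda\in\Lambda}\tau_{f(x)_\lambda}\bigl(\md_\lambda(q_{x_1},\ldots,q_{x_{\ar(\lambda)}})\bigr)}.\]
Let $\mathbf{L}$ have these finitely many additional rules. All the disjuncts are $\{0,1\}$-valued, so each disjunction has value $1$ exactly when one of its disjuncts does.

For one-step soundness, suppose that the premise of $R_{\mathbf{b}}$ lies in $TPF(m)$ for a marking $m$ on $S$. Then there is $\pi:S\to[N]$ with $\norm{q_z}^0_m=z\circ\pi$ for all $z\in\Pi$. By naturality, each $\delta\in TS$ satisfies the disjunct indexed by $f=\tp(T\pi(\delta))$.

For one-step completeness, let $\norm{\alpha}^1_m$ be constantly $1$ for a marking $m$ on $S$. If $S$ is empty, then $\bot\in TPF(m)$ and we are done. Otherwise, let $\Sigma$ be the set of rank-1 formulas derivable from $TPF(m)$. Regard the formulas $\md_\lambda(\psi_1,\ldots,\psi_n)$ as atoms. By the completeness of $\Ax$, it suffices to prove $v(\alpha)=1$ for every truth assignment $v$ to these atoms that gives value $1$ to all of $\Sigma$. Fix such a $v$.

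Let $q_1,\ldots,q_l$, with $l\geq1$, include the symbols of $\alpha$. Let $\rho(s)\in A^l$ list their values at $s\in S$, and put $X=\rho[S]$. For $u\in X$, let $A_u$ be the subalgebra generated by $u_1,\ldots,u_l$, and put $\mathbf{a}=(A_u)_{u\in X}$. For $z\in\prod_uA_u$ and $u\in X$, choose a term $t_{z,u}$ with $t_{z,u}(u)=z(u)$. The rank-0 formula
\[\varphi_z=\bigvee_{u\in X}\Bigl(t_{z,u}(q_1,\ldots,q_l)\land\bigwedge_{i=1}^l\tau_{u_i}(q_i)\Bigr)\]
satisfies $\norm{\varphi_z}^0_m=z\circ\rho$. Define $h:D^X\to B\cup\{*\}$ by
\[h(x)=\bigl(v(\md_\lambda(\varphi_{x_1},\ldots,\varphi_{x_{\ar(\lambda)}}))\bigr)_{\lambda\in\Lambda}\]
if $x_1,\ldots,x_r\in\prod_uA_u$, and by $h(x)=*$ otherwise.

Let $\pi:X\to[N]$, and put $\mathbf{b}=\pi_*\mathbf{a}$. Substitute $\varphi_{z\circ\pi}$ for $q_z$ in $R_{\mathbf{b}}$. The resulting premise lies in $TPF(m)$, because the disjunct with $i=\pi(\rho(s))$ holds at $s$. So the resulting conclusion lies in $\Sigma$ and has value $1$ under $v$. This says that $h^\pi=f|\mathbf{b}$ for some $f\in M([N])$. Since $\pi$ was arbitrary and $\widehat{M}$ is $N$-determined, $h\in\widehat{M}(X)$. Thus there is $\delta'\in TX$ such that $h(x)=\tp(\delta')(x)$ whenever $h(x)\neq*$. As $\rho:S\to X$ has a right inverse, $\delta'=T\rho(\delta)$ for some $\delta\in TS$.

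Consider an atom $\md_\lambda(\psi_1,\ldots,\psi_n)$ of $\alpha$. Each $\norm{\psi_i}^0_m$ equals $x_i\circ\rho$ for some $x_i\in\prod_uA_u$, so $\psi_i\leftrightarrow\varphi_{x_i}$ lies in $TPF(m)$. The congruence rule and naturality give
\begin{eqnarray*}
v(\md_\lambda(\psi_1,\ldots,\psi_n))&=&v(\md_\lambda(\varphi_{x_1},\ldots,\varphi_{x_n}))\\
&=&\lambda_X(x_1,\ldots,x_n)(\delta')\\
&=&\norm{\md_\lambda(\psi_1,\ldots,\psi_n)}^1_m(\delta).
\end{eqnarray*}
Therefore $v(\alpha)=\norm{\alpha}^1_m(\delta)=1$.

Finally, $M$ itself is $N'$-determined for some $N'$, so every $M([n])$ can be computed from the finite set $M([N'])$. By Proposition~\ref{prop:ll}(2), we can decide validity by checking all assignments of types and truth values to a bounded number of states.
\epf

\begin{cor}\label{cor:kripke}
Let $T$ be a nonempty subfunctor of the powerset functor, or of the $A$-valued powerset functor $X\mapsto A^X$ whose direct images are computed by joins. For every finite set $\Lambda$ of predicate liftings, $(T,\Lambda)$ has a finite one-step sound and complete derivation system.
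\end{cor}
\pf On finite sets, the two functors are $W^{(-)}$ for the semilattices $(\{0,1\},\lor)$ and $(A,\lor)$. Apply Propositions~\ref{prop:weighted} and~\ref{prop:finite}.
\epf

\subsection{The threshold}
We now show that regularity is necessary. Say that a rule is {\em sound in models} if, in each $T$-model, every instance with valid premises has a valid conclusion. Valid axioms of any modal depth are sound in models. So are one-step sound rules, as one sees by marking the states with the values of the substituted formulas.

\begin{prop}\label{prop:infinite}
Let $W$ be a finite commutative monoid that is not regular. There are subfunctors $T_K$ of $W^{(-)}$, indexed by the sets $K\subseteq\{2,3,\ldots\}$, and a unary predicate lifting $\lambda$ with the following properties.
\begin{enumerate}
\item The logics $(T_K,\{\lambda\})$ have pairwise distinct sets of valid formulas. Validity is undecidable whenever $K$ is.
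\item No finite system whose rules are sound in models derives all valid formulas of $(T_\emptyset,\{\lambda\})$.
\end{enumerate}
\end{prop}
\pf Choose $\omega\in W$ outside $H=\{i\omega\mid i\geq2\}$. No positive multiple of $\omega$ is $0$, since $i\omega=0$ would give $(i+1)\omega=\omega$. So the submonoid $W_0$ generated by $\omega$ is the disjoint union of $\{0\}$, $\{\omega\}$ and $H$, and $H+W_0\subseteq H$. Define
\[T_KX=\{\mu\in W_0^{(X)}\mid\mu\mbox{ takes a value in }H,\mbox{ or }|\mathrm{supp}(\mu)|\in K\}.\]
A direct image preserves the presence of a value in $H$. It also creates such a value unless the map is injective on the support. Hence $T_K$ is a subfunctor. Let $\lambda_X(x)(\mu)$ be $1$ if $\sum_{x(u)=1}\mu(u)=\omega$, and $0$ otherwise.

For $n\geq2$, define
\[\psi_i=\tau_1(q_i)\land\bigwedge_{i'<i}\neg\tau_1(q_{i'})\quad(1\leq i<n),\qquad\psi_n=\bigwedge_{i'<n}\neg\tau_1(q_{i'}),\]
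and put $\chi_n=\neg\bigwedge_{i=1}^n\md_\lambda\psi_i$. At each state, exactly one $\psi_i$ has value $1$. If $\chi_n$ fails at $s$, then each of the $n$ resulting sets of states has total weight $\omega$ under $\sigma(s)$. So $\sigma(s)$ takes no value in $H$ and has a support of size $n$, which forces $n\in K$. Conversely, if $n\in K$, then $\chi_n$ fails in a model on $[n]$ where $\psi_i$ holds at $i$ and all weights are $\omega$. Thus $\chi_n$ is valid for $T_K$ iff $n\notin K$. This proves part 1.

For part 2, let $\mathbf{L}$ be a finite system whose rules are sound in $T_\emptyset$-models. Let $\Phi$ consist of the constants and all subformulas occurring in its additional rules, and take $n>k^{|\Phi|}$. We claim that these rules are sound in $T_{\{n\}}$-models. Suppose that an instance of one of them has valid premises and an invalid conclusion in such a model. By changing the valuation, we may assume that the instance is the rule itself. Proposition~\ref{prop:ll}(2) gives a $T_{\{n\}}$-model with the same property and fewer than $n$ states. On such a set, $T_{\{n\}}$ and $T_\emptyset$ coincide, which is a contradiction.

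The congruence rule and the rules of $\Ax$ are sound in all models. Hence every $\mathbf{L}$-derivable formula is valid for $T_{\{n\}}$. So $\chi_n$ is valid for $T_\emptyset$ but not derivable.
\epf

The remaining two main results follow.

\begin{thm}\label{thm:monoid}
Let $W$ be a finite commutative monoid. Every $W$-weighted logic has a finite one-step sound and complete derivation system if and only if $W$ is a union of groups.
\end{thm}
\pf Sufficiency is Proposition~\ref{prop:finite}. If $W$ is not regular, then the logic $(T_\emptyset,\{\lambda\})$ is $W$-weighted by Proposition~\ref{prop:weighted}. A finite one-step sound and complete system for it would be complete by Proposition~\ref{prop:ll}(1), contrary to Proposition~\ref{prop:infinite}(2).
\epf

\begin{thm}\label{thm:three}(Threshold for Finite Axiomatizability)
\begin{enumerate}
\item Every logic with $\liminf_ng(n)/3^n=0$ is decidable and has a finite one-step sound and complete derivation system. This system derives exactly the valid formulas.
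\item Some logic with one unary modality and $g(n)\leq3^n-2^n$ has no finite complete system whose rules are sound in models.
\item Logics with one unary modality and $g(n)\leq3^n$ give continuum many sets of valid formulas, including undecidable ones.
\end{enumerate}
\end{thm}
\pf Part 1 follows from the Regularity Lemma and Propositions~\ref{prop:finite} and~\ref{prop:ll}(1). For parts 2 and 3, apply Proposition~\ref{prop:infinite} to the three-element monoid $\N_{2,1}$ with $\omega=1$. Here $|T_K[n]|\leq3^n$ and $|T_\emptyset[n]|=3^n-2^n$.
\epf

\section{Concluding Remarks}\label{sec6}
We have shown that, with finitely many modalities and over the finite algebras considered here, the number of one-step types constrains both the semantics and the proof theory of a coalgebraic logic. At most exponential growth forces a semantics by weighted accessibility relations, and growth below the order $3^n$ forces a finite axiomatization. At $3^n$, the way in which weights combine becomes decisive. Three-valued accessibility degrees combined by maximum always give finitely axiomatizable logics. The same degrees combined by the {\L}ukasiewicz sum form the monoid $\N_{2,1}$, and they need not.

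Propositions~\ref{prop:unbounded} and~\ref{prop:bounded} also apply outside modal logic. The term operations of a nontrivial finite algebra form a minion, whose growth function is the free spectrum of the algebra. Hence this spectrum is either $\Theta(n^j\ell^n)$ for integers $j$ and $\ell$, or at least $n^{(1/2-o(1))n}$.

Two questions remain. First, the Obstruction Lemma uses Dickson's lemma, and our proof gives no bound on the size of the rules. It would be useful to have explicit bounds for the full functors of Corollary~\ref{cor:kripke}. Second, allowing sets of size up to $i$ in Example~\ref{eg:matching} gives growth $n^{(1-1/i+o(1))n}$. For hereditary graph properties, these are the only superexponential rates below $n^{(1-o(1))n}$~\cite{bbw}. We do not know whether the same holds for coalgebraic logics.

\appendix
\section{Examples of Growth Functions}
The following examples work over each of our algebras $\mathbb{A}$.

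\begin{eg}
For $A$-valued Kripke frames, let $\Diamond(x)(\mu)=\bigvee_u\mu(u)\odot x(u)$. Applying $\Diamond$ to the characteristic function of $\{u\}$ returns $\mu(u)$. So $g(n)=k^n$, and $g(n)=2^n$ for crisp frames. For neighborhood frames with $\Box(x)(\nu)=\nu(x)$, every map $A^X\to A$ is a type, so $g(n)=k^{k^n}$.
\end{eg}

\begin{eg}\label{eg:all}
Let $W$ be a commutative monoid with $\ell$ elements, and put $TX=X^j\times W^{(X)}$. On an element $(u_1,\ldots,u_j,\mu)$, take the $\{0,1\}$-valued unary liftings that test $x(u_i)=1$ for $i\leq j$, and those that test $\sum_{x(u)=1}\mu(u)=\omega$ for $\omega\in W$. Characteristic functions of singletons distinguish all elements of $TX$. Hence $g(n)=n^j\ell^n$.
\end{eg}

\begin{eg}\label{eg:matching}
Let $TX$ consist of the pairs $(Y,\mathcal{F})$, where $Y\subseteq X$ is finite and $\mathcal{F}$ is a family of disjoint subsets of $Y$, each with one or two elements. Put
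\[T\pi(Y,\mathcal{F})=\bigl(\pi[Y],\ \{Q\subseteq\pi[Y]\mid Y\cap\pi^{-1}[Q]\in\mathcal{F}\}\bigr).\]
This defines a functor. Let $\lambda_X(x)(Y,\mathcal{F})$ be $1$ if $\{u\in Y\mid x(u)=1\}\in\mathcal{F}$, and $0$ otherwise. This is a predicate lifting.

To specify an element of $T[n]$, label each point as outside $Y$, a singleton of $\mathcal{F}$, the smaller element of a pair of $\mathcal{F}$, or none of these. Then choose at most $n/2$ partners. So $g(n)\leq4^nn^{n/2}$. On the other hand, the type of $([n],\mathcal{F})$ determines $\mathcal{F}$. Matchings between two fixed disjoint sets of size $\lfloor n/2\rfloor$ therefore give $g(n)\geq\lfloor n/2\rfloor!$. Thus $g(n)=n^{(1/2+o(1))n}$.
\end{eg}

\begin{eg}\label{eg:infinite}
Theorem~\ref{thm:growth} fails if $g(n)$ is replaced by $|T[n]|$. Let $TX$ consist of a point $*$ and all pairs $(Y,i)$, where $Y\subseteq X$ is finite and nonempty and $i$ is an integer with $1\leq i\leq(3/2)^{|Y|}$. Let $T\pi$ fix $*$. Let it send $(Y,i)$ to $(\pi[Y],i)$ if $\pi$ is injective on $Y$, and to $*$ otherwise. Then
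\[|T[n]|=\sum_{m=0}^n\binom{n}{m}\lfloor(3/2)^m\rfloor=(1+o(1))(5/2)^n.\]
By Theorem~\ref{thm:growth}, every finite set of predicate liftings for this functor has $\ell\leq2$. By Theorem~\ref{thm:three}, each of the resulting logics has a finite one-step sound and complete derivation system.
\end{eg}

\end{document}
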